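# Connecting Backdoor and Adversarial Attacks across Trigger Strengths: Sharp Alignment Laws for Linear Softmax Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Untargeted adversarial examples of a backdoored model often resemble its triggered inputs. For linear classifiers, Mu et al. support this observation with a lower bound on the cosine between the perturbation and the trigger, but their bound never exceeds 0.383. We give conditions under which this cosine tends to 1, for a $K$-class linear softmax classifier trained from zero by $T$ gradient steps of constant size.

If the clean classes overlap and the trigger is orthogonal to the data, the cosine of the loss-maximizing Euclidean perturbation is $1-O(1/\log T)$, uniformly over all triggers of norm at least $T^{-1/4}$. One poisoned sample suffices, provided the first batch contains it. If the clean data are separable, the behavior changes: for full-batch training and orthogonal triggers whose norm tends to infinity, the cosine tends to 1 exactly when that norm grows faster than $\log T$. We also compute the exact asymptotic constants for full-batch training, with a small enough step size in the overlapping case.

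## 1. Introduction

A classifier can be attacked while it is trained or after it is deployed. A *backdoor attack* [3] adds a trigger $P$ to a few training samples and gives them a target-label. An *untargeted adversarial attack* [4] looks for a small perturbation $r$ that increases the loss of a test input.

Mu et al. [1] observed that the second attack tends to rediscover the first, and they built a defense on this fact. Their theorem concerns a $K$-class linear model with $\ell$ poisoned samples and a large clean margin $\tau$. Writing $r_\perp$ for the projection of $r$ on the direction of $P$, it states that

$$
\frac{|r_\perp|}{|r|}\ge\frac{(\sqrt2-1)\ell|P|^2}{\sqrt{(\sqrt2-1)^2\ell^2|P|^4+\big(\ell|P|^2+\sqrt2K/(e^\tau+K)\big)^2}}. \tag{1}
$$

The right side is always below $\sin(\pi/8)\approx0.383$. It therefore allows an angle of $67.5^\circ$ even for the strongest triggers, and it does not identify the predicted label. Later theory points in the opposite direction: for regularized risk minimizers on Gaussian mixtures, the weight along the trigger vanishes as the trigger grows [5].

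In this paper we analyze the training iterates themselves. The intuition is as follows. The first gradient step writes a weight of order $|P|$ along the trigger. If the trigger is orthogonal to the data, later steps never erase this weight, and they raise it to order $\log T/|P|$ if that is larger. One of these two quantities is always at least of order $\sqrt{\log T}$. The competing weights, which fit the clean data, stay bounded when the classes overlap and grow like $\log T$ when they are separable. Thus **a large clean margin can hide the trigger from the attack**.

Our contributions, all for linear softmax classifiers and additive triggers, are the following.

- For **overlapping** clean data and orthogonal triggers, we prove that the attack converges to the trigger direction and outputs the target-label, uniformly over $|P|\ge T^{-1/4}$ (Theorem 1).
- For **separable** clean data, the case considered in [1], we prove a bound that tends to 1 for orthogonal triggers with $|P|\gg\log T$. It also covers nearly orthogonal triggers (Theorem 2). Both theorems allow any constant step size and any batch order whose first batch contains poison.
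- For full-batch training and orthogonal triggers, we give **exact limits** showing that these rates are optimal. On separable data the cosine tends to 0 when $1\ll|P|\ll\log T$ (Theorem 3).

## 2. Related Work

**Backdoor and Adversarial Attacks.** The closest work is [1]. Its extended version [2] states the same bound (1). Both assume that the data lie in a proper subspace. Earlier, Shan et al. [7] planted trapdoors in order to attract adversarial examples. Recent experiments on the connection appear in [8, 9].

**Backdoor Theory.** Manoj and Blum [6] construct backdoors from directions that the clean data do not use. Flynn et al. [5] study regularized minimizers on binary Gaussian mixtures. For the logistic loss they obtain a trigger weight of order at most $\log|P|/|P|$. Our results show that unregularized iterates with a fixed step size behave differently.

**Implicit Bias of Gradient Descent.** Soudry et al. [10] proved convergence to the max-margin direction on separable data, and Ji and Telgarsky [11] treated non-separable binary data. For two classes, a fixed trigger and small full-batch steps, the qualitative limit in Theorem 1 can be deduced from [11]. The step size there is limited by the largest input norm, so that argument is not uniform in $|P|$.

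Large steps are studied in [12, 13, 14]. Our Lemma 2 adapts the split-comparator argument of Wu et al. [13], which builds on the perceptron proof [15]. Lemma 3 is a perturbed form of max-margin convergence. We use both as tools and prove them in full. The overlap condition is that of Albert and Anderson [16].

## 3. Our approach

### 3.1. Backdoor Attack

There are $K\ge2$ classes, each with at least one clean sample. The training set has $N$ samples:

- clean samples $(x_i,y_i)$, $i\in I$;
- $\ell\ge1$ poisoned samples $(x_j+P,t)$, $j\in J$, where $t$ is the target-label.

We assume $|x_i|\le R$ for all $i\in I\cup J$, and we write

$$\rho=|P|>0,\qquad v=P/\rho,\qquad \phi=\ell/N.$$

A classifier is a matrix $W\in\mathbb R^{K\times d}$ with rows $w_k$ and Frobenius norm $\|W\|$. Its *clean margin* is $\min_{i\in I,\,k\ne y_i}\langle w_{y_i}-w_k,x_i\rangle$.

### 3.2. Training the Infected Model

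Let $\tilde x_i$ be the training input, namely $x_i$ or $x_i+P$, and put $y_j=t$ for $j\in J$. Mini-batch gradient descent on the cross-entropy loss with step size $\eta>0$ is

$$
W_0=0,\qquad W_{s+1}=W_s+\frac{\eta}{|B_s|}\sum_{i\in B_s}(\mathbf e_{y_i}-p_i)\tilde x_i^\top,\qquad p_i=\operatorname{softmax}(W_s\tilde x_i). \tag{2}
$$

Each epoch partitions the training set into $M$ batches of equal size, in an arbitrary way. The number of steps $T$ is a positive multiple of $M$. Let $\phi_s$ be the fraction of poisoned samples in $B_s$. We assume throughout that $\phi_0>0$. Full-batch training is the case $M=1$, where $\phi_0=\phi$.

### 3.3. Untargeted Adversarial Attack

Fix an input $x$ with $|x|\le R$ and label $y\ne t$. Let $\Omega$ be a nonempty compact subset of $\{r:|r|\le\epsilon\}$. It may be an $\ell_p$ ball, with or without box constraints. The attack returns any $r\in\Omega$ that maximizes the cross-entropy loss of $(x+r,y)$.

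For $0<\delta<1$, we call the attack **$\delta$-aligned** if every such $r$ has two properties:

1. $x+r$ is classified as the target-label $t$;
2. $r$ maximizes $\langle v+\xi,\cdot\rangle$ over $\Omega$ for some $|\xi|\le\delta$.

When $\Omega$ is the Euclidean ball, the second property gives

$$
\frac{|r_\perp|}{|r|}=\cos\angle(r,P)\ge\sqrt{1-\delta^2}. \tag{3}
$$

When $\Omega$ is an $\ell_\infty$ ball, $r$ has the sign of $P$ on every coordinate where $v$ exceeds $\delta$ in absolute value.

Our guarantees require that the attack can move far enough along the trigger:

$$
3\delta(R+\epsilon)\le\max_{r\in\Omega}\langle x+r,v\rangle. \tag{4}
$$

This forces $\delta\le1/3$. For the Euclidean ball and $x\perp P$, the right side is $\epsilon$, so (4) holds for every fixed radius once $\delta$ is small.

### 3.4. Theoretical Analysis

All proofs are in the supplemental material below.

#### 3.4.1. Overlapping Data

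Let $\mathcal S\neq\{0\}$ be the span of the clean inputs. Let $\mathcal U$ be the space of matrices whose rows lie in $\mathcal S$ and sum to zero. Define

$$
\mu=\min_{U\in\mathcal U,\ \|U\|=1}\ \frac1N\sum_{i\in I}\max_{k\in[K]}\langle u_k-u_{y_i},x_i\rangle .
$$

The clean data *overlap* if $\mu>0$, that is, if every nonzero $U\in\mathcal U$ has negative clean margin.

**Theorem 1.** *Suppose that the clean data overlap, that $x_j\in\mathcal S$ for $j\in J$, and that $P\perp\mathcal S$.*

*(a) Put $\Gamma=\sqrt2R\,(1+\log K+5M\eta R^2)/\mu$ and*

$$
G=\max\Big\{\eta\phi_0\rho^2,\ \log\big(1+\tfrac12e^{-\Gamma}\eta\phi\rho^2T\big)\Big\},\qquad
\delta=\frac{2\Gamma}{G}\Big(\frac\rho R+\frac1{\phi_0}\Big).
$$

*If (4) holds, the attack on $W_T$ is $\delta$-aligned.*

*(b) For $\lambda>0$, the same statement holds for the minimizer of the average training loss plus $\frac\lambda2\|W\|^2$, with*

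$$
\Gamma=\frac{\sqrt2R(1+\log K)}\mu,\qquad G=\tfrac12\log\Big(1+\frac{e^{-\Gamma}\phi\rho^2}\lambda\Big),\qquad \delta=\frac{2\Gamma}G\Big(\frac\rho R+1\Big).
$$

To read part (a), fix the data, $\eta$ and $M$. For $\rho\ge T^{-1/4}$, the second entry in $G$ is at least $\frac12\log T-O(1)$. Since $G$ is at least the geometric mean of its two entries, we obtain

$$\delta=O\big(1/\sqrt{\log T}\big)\quad\text{uniformly over }\rho\ge T^{-1/4}.$$

No choice of trigger strength in this range avoids the alignment. In part (b), $\delta\to0$ for each fixed trigger as $\lambda\to0$.

The theorem also applies to a fixed trigger $P=P_1+P_2$ with $P_1\in\mathcal S$ and $0\ne P_2\perp\mathcal S$. One absorbs $P_1$ into the $x_j$ and enlarges $R$. For $x\in\mathcal S$ and the Euclidean ball, $\cos\angle(r,P)$ then tends to $|P_2|/|P|$.

#### 3.4.2. Separable Data

The clean data are *separable* if some matrix has positive clean margin. Let $\hat W$ be the matrix of least norm with clean margin at least 1, and let $\gamma=1/\|\hat W\|$.

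Put $E=(\mathbf e_t-\mathbf 1/K)v^\top$, and let $\kappa$ be the distance from $E$ to the cone of matrices with nonnegative clean margin. If $\nu=\max_{i\in I}|\langle x_i,v\rangle|$, then $E+\nu\hat W$ lies in this cone. Hence $\kappa\le\nu/\gamma$, and $\kappa=0$ for an orthogonal trigger.

**Theorem 2.** *Suppose that the clean data are separable, and let $P$ have any direction. Put*

$$
\delta=2\sqrt2\left(\kappa+\frac{1+\log(KT)+3\eta R^2}{\gamma\,\eta\phi_0\rho}\right).
$$

*If (4) holds, the attack on $W_T$ is $\delta$-aligned.*

For an orthogonal trigger, the bound (3) tends to 1 as $\rho\to\infty$, whereas (1) tends to 0.383. The alignment persists for a number of steps that is exponential in $\rho$. This is a result about strong triggers: its hypotheses imply $\rho\ge18R$.

#### 3.4.3. Exact Limits

**Theorem 3.** *Let $M=1$, let $\Omega$ be the Euclidean ball of radius $\epsilon>0$, and let $v$ be orthogonal to $x$ and to all $x_i$, $i\in I\cup J$. Fix $\rho_0>0$ and everything except $\rho$ and $T$. Let $\theta=\angle(r,P)$ for any choice of maximizer $r$, and let $T\to\infty$.*

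*(a) Assume the hypotheses of Theorem 1 on the data, and $\eta<4/R^2$. Let $\bar W$ minimize the clean loss over $\mathcal U$. Then*

$$
\sqrt{\log T}\ \sup_{\rho\ge\rho_0}\tan\theta\ \longrightarrow\ \frac{|\bar w_t-\bar w_y|}{\sqrt{\eta\phi}} .
$$

*(b) Assume that the clean data are separable. Put $\Delta_k=|\hat w_k-\hat w_y|$, and define $z_*\ge0$ by*

$$\sqrt{z_*^2+\Delta_t^2}=\max_{k\ne y}\big(\Delta_k+\langle\hat w_k-\hat w_t,x\rangle/\epsilon\big).$$

*If $\rho\to\infty$ and $\eta\phi\rho/\log T\to z\in[0,\infty)$, then*

$$
\cos\theta\longrightarrow\begin{cases}0,& z<z_*,\\[2pt] z/\sqrt{z^2+\Delta_t^2},& z>z_*.\end{cases}
$$

*At $z=z_*$, these two values are the only possible limit points. In particular, $\cos\theta\to0$ if $z=0$.*

*(c) Assume that the clean data are separable and that*

$$c:=1+\max_{j\in J,\,k\ne t}\langle\hat w_k-\hat w_t,x_j\rangle>0.$$

*Let $\theta'=\angle(w_t-w_y,P)$, which equals $\theta$ when $K=2$. Then*

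$$
\frac1{\sqrt{\log T}}\ \sup_{\rho\ge\rho_0}\tan\theta'\ \longrightarrow\ \frac{\Delta_t}{\sqrt{c\,\eta\phi}} .
$$

The condition $c>0$ holds whenever $\hat W$ does not already assign every $x_j$ to the target class.

Part (a) shows that the uniform rate in Theorem 1 is optimal whenever $\bar w_t\ne\bar w_y$. Part (b) gives $\tan\theta\to\Delta_t/z$ for large $z$. The dependence on $\log T/\rho$ in Theorem 2 is therefore optimal on every separable dataset that admits an orthogonal trigger.

## 4. Comparison to Previous Bounds

The table summarizes the results. Our rows are for full-batch training, orthogonal triggers and a Euclidean attack of fixed radius, as $T\to\infty$.

| Result | Clean data | Trigger norm | Cosine of $r$ and $P$ |
|---|---|---|---|
| [1, 2] | separable | as assumed there | lower bound below $0.383$ |
| Theorem 1 | overlapping | $\rho\ge T^{-1/4}$ | $1-O(1/\log T)$, uniformly |
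| Theorem 2 | separable | $\rho\gg\log T$ | $1-O((\log T/\rho)^2)$ |
| Theorem 3(b) | separable | $\eta\phi\rho\sim z\log T$ | exact limit for $z\ne z_*$ |
| Theorem 3(b) | separable | $1\ll\rho\ll\log T$ | tends to $0$ |

In the last row, both the clean margin and $\ell|P|^2$ tend to infinity. For models trained by (2), inequality (1) therefore cannot follow from a large margin alone. The theorem of [1, 2] carries further conditions on $\tau$ and $\epsilon$, and we make no claim about it under those conditions. Our theorems instead specify the training rule and assume (4).

## 5. Conclusion

For linear softmax classifiers, we have raised the alignment guarantee from a constant below 0.383 to a bound that tends to 1 at the optimal rate, and we have shown that the attack then outputs the target-label. With orthogonal triggers, this holds uniformly over $\rho\ge T^{-1/4}$ on overlapping data. On separable data it holds for $\rho\gg\log T$ and fails for $1\ll\rho\ll\log T$.

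The convergence in Theorem 1 is logarithmic, and its constants can be large. We do not treat nonlinear networks, data that are neither overlapping nor separable, or triggers contained in the span of overlapping data.

## Supplemental Material

### A. Preliminaries

Two rows of a matrix $A$ differ by at most $\sqrt2\|A\|$. In particular, $\mu\le\sqrt2R$ and $\gamma\le\sqrt2R$. For $p=\operatorname{softmax}(\mathbf z)$ and distinct classes $k,k'$,

$$
|\mathbf e_k-p|\le\sqrt2(1-p_k),\qquad p_{k'}\le e^{\mathbf z_{k'}-\mathbf z_k},\qquad 1-p_k\ge\frac1{1+e^{\mathbf z_k-\mathbf z_{k'}}}. \tag{5}
$$

For nonnegative sequences,

$$
\chi_{n+1}\le\sqrt{\chi_n^2+\alpha_n}+\zeta_n\quad(n_0\le n<s)
\quad\Longrightarrow\quad
\chi_s\le\Big(\chi_{n_0}^2+\sum_n\alpha_n\Big)^{1/2}+\sum_n\zeta_n. \tag{6}
$$

This follows by induction from $\sqrt{(\chi+\zeta)^2+\alpha}\le\sqrt{\chi^2+\alpha}+\zeta$.

**Orthogonal triggers.** When $v\perp x_i$ for all $i\in I\cup J$, write $W=U+av^\top$ with $a=Wv$, and put $g_k=\rho(a_t-a_k)$. Thus $g_t=0$ and

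$$w_k-w_y=u_k-u_y+\frac{g_y-g_k}\rho\,v. \tag{7}$$

A clean sample has logits $Ux_i$. On poisoned sample $j$, logit $t$ exceeds logit $k$ by $\langle u_t-u_k,x_j\rangle+g_k$. For $k\ne t$, the update (2) becomes

$$
\begin{aligned}
U_{s+1}&=U_s+\frac\eta{|B_s|}\sum_{i\in B_s}(\mathbf e_{y_i}-p_i)x_i^\top,\\
g_k(s+1)&=g_k(s)+\frac{\eta\rho^2}{|B_s|}\sum_{j\in B_s\cap J}(1-p_{jt}+p_{jk}).
\end{aligned}\tag{8}
$$

Hence $\|U_{s+1}-U_s\|\le\sqrt2\eta R$, and each $g_k$ is nondecreasing. The predictions at $W_0$ are uniform, so

$$g_k(1)=H:=\eta\phi_0\rho^2\qquad(k\ne t).$$

### B. From the Weights to the Attack

**Lemma 1.** *Let $b,\delta>0$ satisfy (4) and $\delta bR\ge2\log K$. Suppose that*

$$\big|w_k-w_y-b\,1_{\{k=t\}}v\big|\le\delta b-1/R\qquad\text{for all }k\ne y.$$

*Then the attack on $W$ is $\delta$-aligned.*

*Proof.* Put $h_k(r)=\langle w_k-w_y,x+r\rangle$ and $h=\log\sum_{k\ne y}e^{h_k}$. The loss is $\log(1+e^h)$, so the attack maximizes $h$. Let $r$ be a maximizer, and let $q_k=e^{h_k(r)-h(r)}$. Put $\alpha=\delta b(R+\epsilon)$ and $\beta=\delta bR\le\alpha$.

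By (4), $h(r)\ge\max_\Omega h_t\ge3\alpha-\alpha=2\alpha$. For $k\ne t,y$ we have $h_k(r)\le\alpha$. Therefore

$$1-q_t\le(K-2)e^{-\beta}\le(K-2)/K^2\le1/8. \tag{9}$$

It follows that $h_t(r)=h(r)+\log q_t\ge2\alpha-\log2>\alpha$. So $x+r$ is classified as $t$.

For $r'\in\Omega$, convexity gives $\langle\nabla h(r),r'-r\rangle\le h(r')-h(r)\le0$. Thus $r$ maximizes $\langle\nabla h(r),\cdot\rangle$ over $\Omega$. Moreover,

$$\nabla h(r)=\sum_{k\ne y}q_k(w_k-w_y)=q_tbv+\zeta,\qquad|\zeta|\le\delta b-1/R.$$

Since $\beta\le e^{\beta/2}$, inequality (9) gives $(1-q_t)\beta\le Ke^{-\beta/2}\le1$. This says that $\delta b-1/R\le q_t\delta b$. Hence $\xi=\zeta/(q_tb)$ has norm at most $\delta$. ∎

### C. Proof of Theorem 1

In both parts, $\Gamma\ge1+\log K$ because $\mu\le\sqrt2R$. We begin with (a). By (8), $U_s\in\mathcal U$.

**Step 1: the clean weights are bounded.** Let $f_i(U)=\max_k\langle u_k-u_{y_i},x_i\rangle$. This function is positively homogeneous and $\sqrt2R$-Lipschitz. For any logit vector and any class $k$,

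$$\langle\mathbf e_k-p,\mathbf z\rangle=\log p_k-\sum_{k'}p_{k'}\log p_{k'}\le\log K-\max_{k'}(\mathbf z_{k'}-\mathbf z_k).$$

On a poisoned sample, $\mathbf z=Ux_j+\rho a$ and $\langle\mathbf e_t-p_j,\rho a\rangle=\sum_kp_{jk}g_k$. Whenever all $g_k\ge0$, we therefore have

$$
\langle\mathbf e_{y_i}-p_i,Ux_i\rangle\le\begin{cases}\log K-f_i(U),&i\in I,\\ \log K,&i\in J.\end{cases}\tag{10}
$$

Expanding the square in (8) gives

$$\|U_{s+1}\|^2-\|U_s\|^2\le2\eta\Big(\log K+\eta R^2-\frac1{|B_s|}\sum_{i\in B_s\cap I}f_i(U_s)\Big).$$

Let an epoch start at step $s$. Sum this inequality over the epoch, using $f_i(U_{s+m})\ge f_i(U_s)-2\eta R^2m$ and $|B_s|=N/M$. The result is

$$\|U_{s+M}\|^2-\|U_s\|^2\le2\eta M\big(\log K+M\eta R^2-\mu\|U_s\|\big).$$

Put $D_0=(\log K+M\eta R^2)/\mu$. An epoch that starts with norm at least $D_0$ does not end with a larger norm. Any epoch moves $U$ by at most $\sqrt2\eta RM$. So the norm is at most $D_0+\sqrt2\eta RM$ between epochs, and at all times

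$$\|U_s\|\le D_0+2\sqrt2\eta RM\le\frac{\log K+5M\eta R^2}\mu\le\frac\Gamma{\sqrt2R}. \tag{11}$$

In particular, any two rows of $U_s$ differ by at most $\Gamma/R$.

**Step 2: the trigger weights grow.** By (5) and (11), $1-p_{jt}\ge\frac12e^{-\Gamma-g_k(s)}$ for every $k\ne t$. Using (8) and $e^u\ge1+u$,

$$e^{g_k(s+1)}\ge e^{g_k(s)}+\tfrac12e^{-\Gamma}\eta\phi_s\rho^2. \tag{12}$$

Since $\sum_{s<T}\phi_s=\phi T$ and $g_k(T)\ge H$, we obtain $g_k(T)\ge G$.

**Step 3: the non-target classes stay balanced.** Let $k,k'\ne t$. The difference $g_k-g_{k'}$ is zero at $s=1$. Whenever it is at least $\Gamma$, (11) gives $p_{jk}\le p_{jk'}$ for all $j\in J$, so the next step does not increase it.

Any step $s\ge1$ increases it by at most

$$\eta\rho^2\max_jp_{jk}\le\frac H{\phi_0}\min\{1,e^{\Gamma-H}\}\le\frac\Gamma{\phi_0}.$$

The last inequality holds because $\Gamma\ge1$ and $ue^{-u}$ decreases for $u\ge1$. Hence $|g_k-g_{k'}|\le\Gamma+\Gamma/\phi_0\le2\Gamma/\phi_0$ at all times.

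**Step 4: conclusion.** Take $b=g_y(T)/\rho\ge G/\rho$. Then $\delta b\ge2\Gamma/R+2\Gamma/(\phi_0\rho)$, and so $\delta bR\ge2\log K$. By (7) and Steps 1 and 3,

$$\big|w_k-w_y-b\,1_{\{k=t\}}v\big|\le\frac\Gamma R+\frac{2\Gamma}{\phi_0\rho}\le\delta b-\frac1R. \tag{13}$$

Lemma 1 proves (a).

**The regularized minimizer.** Stationarity gives $U\in\mathcal U$ and, for $k\ne t$,

$$\lambda U=\frac1N\sum_{i\in I\cup J}(\mathbf e_{y_i}-p_i)x_i^\top,\qquad\lambda g_k=\frac{\rho^2}N\sum_{j\in J}(1-p_{jt}+p_{jk})\ge0.$$

By (10), $0\le\lambda\|U\|^2\le\log K-\mu\|U\|$. So the rows of $U$ again differ by at most $\Gamma/R$.

If $g_k-g_{k'}>\Gamma$ for some $k,k'\ne t$, then $p_{jk}<p_{jk'}$ for all $j$, which contradicts the second equation. Hence $|g_k-g_{k'}|\le\Gamma$.

Finally, (5) gives $\lambda g_y\ge\frac12\phi\rho^2e^{-\Gamma-g_y}$, and therefore

$$e^{2g_y}-1\ge2g_ye^{g_y}\ge e^{-\Gamma}\phi\rho^2/\lambda.$$

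Thus $g_y\ge G$, and Step 4 applies with $\phi_0$ replaced by 1. ∎

### D. Proof of Theorem 2

For a batch $B$, write $W^+=W+\frac\eta{|B|}\sum_{i\in B\cap I}(\mathbf e_{y_i}-p_i)x_i^\top$ for the result of applying only the clean part of a step.

**Lemma 2.** *If $V$ has clean margin at least $\tau+\eta R^2$, then for every $W$,*

$$\|W^+-V\|^2\le\|W-V\|^2+\eta Ke^{-\tau}.$$

*Proof.* Let $m_{ik}=\langle w_{y_i}-w_k,x_i\rangle$. Sums below run over $i\in B\cap I$ and $k\ne y_i$. Since $\mathbf e_{y_i}-p_i=\sum_kp_{ik}(\mathbf e_{y_i}-\mathbf e_k)$,

$$2\langle W^+-W,W-V\rangle\le\frac{2\eta}{|B|}\sum_{i,k}p_{ik}(m_{ik}-\tau-\eta R^2).$$

By Cauchy–Schwarz and (5),

$$\|W^+-W\|^2\le\frac{2\eta^2R^2}{|B|}\sum_i(1-p_{iy_i})^2\le\frac{2\eta}{|B|}\sum_{i,k}p_{ik}\,\eta R^2.$$

Add the two inequalities and use $p_{ik}(m_{ik}-\tau)\le e^{-m_{ik}}(m_{ik}-\tau)_+\le e^{-\tau-1}$. ∎

*Proof of Theorem 2.* Put $b=\eta\phi_0\rho$ and $\Lambda=1+\log(KT)+3\eta R^2$. From $\delta\le1/3$ and $\gamma\le\sqrt2R$ we get $b\ge6\Lambda/R$. In particular, $\rho\ge18R$. We claim that for $1\le s\le T$,

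$$\|W_s-bE\|\le D:=2b\kappa+(2\Lambda-1)/\gamma. \tag{14}$$

We have $\sqrt2D\le\delta b-1/R$ and $\delta bR\ge2\Lambda\ge2\log K$. So (14) and Lemma 1 imply the theorem.

At $s=1$, (2) gives $\|W_1-bE\|\le\eta R\le D$. Suppose that (14) holds at steps $1,\dots,s$, where $s<T$. At each of these steps, for $j\in J$ and $k\ne t$,

$$\langle w_t-w_k,x_j+P\rangle\ge b(\rho-R)-\tfrac b3(\rho+R)\ge\tfrac12b\rho\ge3\Lambda\rho/R\ge\log(KT)+\rho/R.$$

By (5), the poisoned part of each such step has norm at most

$$\sqrt2\eta(\rho+R)e^{-\rho/R}/T\le\eta R/(2T).$$

Let $E'$ be the nearest matrix to $E$ with nonnegative clean margin, and set

$$V=bE'+\big(\log(KT)+\eta R^2\big)\hat W.$$

Lemma 2 applies with $\tau=\log(KT)$. Together with (6), it gives

$$\|W_{s+1}-V\|\le\|W_1-V\|+\sqrt\eta+\eta R/2.$$

Now use $\sqrt\eta\le(\eta R+1/R)/2$ and $1/R\le\sqrt2/\gamma$:

$$
\begin{aligned}
\|W_{s+1}-bE\|&\le2\|V-bE\|+2\eta R+\frac1{2R}\\
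&\le2b\kappa+\frac{2\log(KT)+2\eta R^2}\gamma+\frac{4\eta R^2+1}\gamma=D.
\end{aligned}
$$

This proves (14) by induction. ∎

### E. Proof of Theorem 3

Write $L=\log T$. Constants $C$ may change from line to line, but never depend on $\rho$, $s$ or $T$. Here $H=\eta\phi\rho^2$. Define the accumulated poison residual

$$Z_s=\frac\eta N\sum_{n<s}\sum_{j\in J}\big(1-p_{jt}(n)\big).$$

Write $U_{s+1}=U_s^++\Xi_s$, where $\Xi_s$ is the poisoned part of the step. By (5) and (8), for $k\ne t$,

$$
\begin{gathered}
Z_{s+1}-Z_s\le\eta,\qquad\|\Xi_s\|\le\sqrt2R\,(Z_{s+1}-Z_s),\\
\rho^2(Z_{s+1}-Z_s)\le g_k(s+1)-g_k(s)\le2\rho^2(Z_{s+1}-Z_s).
\end{gathered}\tag{15}
$$

#### E.1. Overlapping Data: Part (a)

Let $F$ be $1/N$ times the sum of the clean losses, viewed as a function on $\mathcal U$. Its Hessian in direction $V$ is $\frac1N\sum_{i\in I}\operatorname{Var}_{p_i}(Vx_i)$. This is at most $R^2\|V\|^2/2$. It vanishes only if every $Vx_i$ is a constant vector, which forces $V=0$ in $\mathcal U$.

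Also $F(U)\ge\mu\|U\|$, so $\bar W$ exists and is unique. Because $\eta<4/R^2$, the map $U\mapsto U^+=U-\eta\nabla F(U)$ has Lipschitz constant below 1 on any fixed closed ball. By (11), one such ball contains $\bar W$ and all iterates, for every $\rho$.

All estimates below are uniform over $\rho\ge\rho_0$. By (12), $g_k(s)\ge\log s-C$ for $s\ge1$. Hence $\|\Xi_s\|\le C/s$ by (5) and (11), and it follows that $U_T\to\bar W$. Moreover,

$$b:=g_y(T)/\rho\ge\sqrt{H(L-C)}/\rho=\sqrt{\eta\phi(L-C)}. \tag{16}$$

The first inequality of (13) and $b\to\infty$ show that Lemma 1 eventually applies with the constant $\delta=\epsilon/(3(R+\epsilon))$. Then (9) gives $q_t\to1$. By (13), $w_k-w_y$ is bounded for $k\ne t$. So $r$ is a positive multiple of $\nabla h(r)=q_t(w_t-w_y)+o(1)$, and

$$\tan\theta=\big(|\bar w_t-\bar w_y|+o(1)\big)/b.$$

It remains to see that (16) is asymptotically attained. Choose $\rho$ so that $H=L+\log L$. Then (8) gives $g_y(T)-H\le2HKTe^{\Gamma-H}=O(1)$. Hence $b=(1+o(1))\sqrt{\eta\phi L}$. ∎

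#### E.2. Separable Data: the Weights

**Lemma 3.** *For every $\rho>0$ and $s\ge1$,*

$$\|U_s-\hat W\log s\|\le C\Big(\sqrt{(1+Z_s)(1+\log s)}+Z_s\Big).$$

*Proof.* Put $\psi_n=\gamma^2\langle U_n,\hat W\rangle+\gamma\sum_{n'<n}\|\Xi_{n'}\|$. Then $\psi_0=0$, and

$$\psi_{n+1}-\psi_n\ge\gamma^2\langle U_n^+-U_n,\hat W\rangle\ge\frac{\eta\gamma^2}N\sum_{i\in I}(1-p_{iy_i})\ge0.$$

The clean margin $m$ of $U_n$ is at most $\psi_n$. This is clear if $m\le0$. If $m>0$, then $U_n/m$ lies in the convex set whose least-norm point is $\hat W$. Hence $\langle U_n/m,\hat W\rangle\ge\gamma^{-2}$, which gives the claim.

By (5), some clean sample therefore has $1-p_{iy_i}\ge\frac12e^{-\psi_n}$. Thus $e^{\psi_{n+1}}\ge e^{\psi_n}+\eta\gamma^2/(2N)$, and so $\psi_n\ge\log(n+1)-C$.

Set $V_n=(\log(n+1)+\eta R^2)\hat W$. For $n<s$, the last bound and (15) give

$$\langle U_n^+-V_n,\hat W\rangle\ge\langle U_n-V_n,\hat W\rangle\ge-C(1+Z_s).$$

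The difference $V_{n+1}-V_n$ is $\hat W$ times a number in $[0,1/(n+1)]$. Expanding the square and applying Lemma 2 with $\tau=\log(n+1)$ gives

$$\|U_n^+-V_{n+1}\|^2\le\|U_n-V_n\|^2+\frac{C(1+Z_s)}{n+1}.$$

Apply (6) with $\chi_n=\|U_n-V_n\|$ and $\zeta_n=\|\Xi_n\|$. Since $\|V_s-\hat W\log s\|\le C$, the lemma follows. ∎

We next prove three facts along an arbitrary sequence of pairs $(T,\rho)$ with $T\to\infty$. The constant $c$ is as in part (c), but may have either sign, and $c_+=\max\{c,0\}$.

**Fact 1.** *If $\rho\to\infty$, then $Z_T=O(1+L/\rho^2)=o(L)$.*

Lemma 3 gives $\|U_s\|\le C(L+Z_s)$ for $s\le T$, and (15) gives $g_k(s)\ge\rho^2Z_s$. So for a constant $C_1$,

$$1-p_{jt}\le K\exp\big(C_1(L+Z_s)-\rho^2Z_s\big).$$

Suppose $\rho^2\ge2C_1$. Once $Z_s\ge2(C_1+1)L/\rho^2$, every further increment of $Z$ up to time $T$ is at most $\eta K/T$. Earlier increments are at most $\eta$. Hence $Z_T\le2(C_1+1)L/\rho^2+\eta(1+K)$. ∎

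Whenever $Z_T=o(L)$, Lemma 3 yields

$$\max_{1\le s\le T}\|U_s-\hat W\log s\|=o(L). \tag{17}$$

**Fact 2.** *If $H\ge(c_++\sigma)L$ for a fixed $\sigma>0$, then $g_k(T)=H+o(1)$ for all $k\ne t$.*

Here $\rho\to\infty$, so (17) holds. For $1\le s<T$ we have $g_k(s)\ge H$, and hence $1-p_{jt}\le Ks^{c-1}e^{o(L)-H}$. Also $\sum_{1\le s<T}s^{c-1}\le T^{c_+}(1+L)$. Summing (8) gives

$$0\le g_k(T)-H\le H\exp\big(c_+L+o(L)-H\big)\to0.$$

∎

**Fact 3.** *If $Z_T=o(L)$ and $(j,k)$ attains the maximum defining $c$, then $g_k(T)\ge cL-o(L)$.*

For $T/2\le s<T$, (17) and the monotonicity of $g_k$ bound the logit gap between $t$ and $k$ on sample $j$ by

$$X=g_k(T)-(c-1)L+o(L).$$

By (5), $Z_T\ge\frac\eta N\lfloor T/2\rfloor/(1+e^X)$. Since $Z_T=o(L)$, we get $X\ge L-o(L)$. ∎

#### E.3. Separable Data: Parts (b) and (c)

*Proof of (b).* We have $g_k(T)/(\rho L)\to z$ for every $k\ne t$. If $z>0$, this follows from Fact 2, because $H/L\to\infty$. If $z=0$, then Fact 1 and (15) give $g_k(T)/(\rho L)=O(\rho/L+1/\rho)\to0$.

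By (7) and (17), for $k\ne y$,

$$(w_k-w_y)/L\longrightarrow\omega_k:=\hat w_k-\hat w_y+z\,1_{\{k=t\}}v.$$

The rows of $\hat W$ lie in the span of the clean inputs, so they are orthogonal to $v$. Class $y$ has a clean sample, so $\Delta_k>0$ and $\omega_k\ne0$.

On $\Omega$, the function $h/L$ converges uniformly to $\max_{k\ne y}\langle\omega_k,x+r\rangle$. Every limit point of maximizers is therefore $\epsilon\,\omega_k/|\omega_k|$ for some $k$ that maximizes $\langle\omega_k,x\rangle+\epsilon|\omega_k|$. Its cosine with $v$ is $z/\sqrt{z^2+\Delta_t^2}$ if $k=t$, and 0 otherwise.

By the definition of $z_*$, the index $t$ is the unique maximizer if $z>z_*$, and it is not a maximizer if $z<z_*$. ∎

*Proof of (c).* By (7), $\tan\theta'=\rho\,|u_t-u_y|/g_y(T)$. For the upper bound, we may pass to subsequences on which $\rho\ge\rho_0$ either tends to infinity or stays bounded. Let $k$ be as in Fact 3.

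Suppose $\rho\to\infty$. By (15), $g_y(T)-H\ge\frac12(g_k(T)-H)$. Facts 1 and 3 then give

$$g_y(T)\ge\frac{H+g_k(T)}2\ge\sqrt{Hg_k(T)}\ge(1-o(1))\,\rho\sqrt{c\,\eta\phi L}.$$

By (17), $|u_t-u_y|=(\Delta_t+o(1))L$. Hence $\tan\theta'\le(\Delta_t+o(1))\sqrt{L/(c\,\eta\phi)}$.

Suppose $\rho$ is bounded. If $Z_T=o(L)$ along a subsequence, then Fact 3 and (15) would give $cL-o(L)\le2\rho^2Z_T=o(L)$, which is impossible. So $L=O(Z_T)$, and Lemma 3 gives $\|U_T\|=O(Z_T)$. Since $g_y(T)\ge\rho^2Z_T$, we obtain $\tan\theta'=O(1/\rho_0)=o(\sqrt L)$.

For the lower bound, fix $\sigma>0$ and choose $\rho$ so that $H=(c+\sigma)L$. Fact 2 and (17) give

$$\tan\theta'=(\Delta_t+o(1))\sqrt{\frac L{(c+\sigma)\eta\phi}}.$$

Letting $\sigma\to0$ completes the proof. ∎
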